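\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\epsilon}

\title{The Ex-Ante Structure of Accuracy-First Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accuracy-first differential privacy lets a mechanism report its privacy bound after it has run. Every adaptive composition of ordinary private steps, known as a privacy odometer, has such an ex-post guarantee. It has not been known what else the ex-post definitions admit. We prove a converse. Every pure or zero-concentrated ex-post private mechanism has exactly the output distribution of a doubling procedure over ordinary private steps, which spends at most $z$ times the reported bound except with probability $O(1/z)$. The same holds for ex-post Rényi privacy of order $\alpha$, but only for bounds above $1/(\alpha-1)$. Below this scale, the definition amounts to smooth data-dependent accounting, and it can be exponentially cheaper than every odometer. Our method also gives a privacy filter for ex-post mechanisms whose cost has no cap. The filter is exactly optimal for pure privacy. For Rényi privacy, $K$ steps cost an additional $(\ln K+O(1))/(\alpha-1)$, which is necessary, but which disappears in the conversion to approximate privacy.
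\end{abstract}

\section{Introduction}
Differential privacy (DP; \citealp{dmns}) is normally used \emph{ex ante}, with a privacy bound that is fixed in advance. An analyst who needs a certain accuracy rarely knows which bound will suffice. The elementary remedy is the \emph{doubling method}: start from a small budget, double it until the result is acceptable, and pay the sum. This is a special case of a \emph{privacy odometer}, which adds up the bounds of adaptively chosen steps \citep{rruv}.

To improve on doubling, \citet{ligett} introduced \emph{ex-post privacy}, where the bound depends on the output, and \citet{whitehouse} developed the Brownian mechanism for this setting. \citet{raisa} then examined the foundations of the ex-post definitions. They showed that ex-post Rényi DP (RDP), proposed in parallel by \citet{ghazi}, composes and is immune to post-processing. They also showed that every odometer of RDP steps satisfies it, and they analysed the Brownian mechanism by rewriting it as an odometer.

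These results lead from ex-ante to ex-post guarantees. The opposite direction is the one that determines what a reported bound is worth. The reading of an odometer has an operational meaning: a curator can interrupt the computation at any budget $B$, and everything released so far is ex-ante private with bound $B$. An ex-post mechanism reveals its cost only after it has run, and discarding the output when the cost is too high need not be private at all. It has therefore been unclear whether ex-post privacy is a new way to account for the familiar algorithms, or whether it admits fundamentally different ones.

\paragraph{Contributions}
We answer this question for pure ex-post privacy, ex-post RDP and ex-post zero-concentrated DP (zCDP). Table~\ref{tab:summary} gives an overview.
\begin{enumerate}
\item We show that every ex-post mechanism under these definitions can be reproduced exactly by a doubling method over ex-ante private steps (Theorem~\ref{thm:main}). The overhead is a random factor with tail $O(1/z)$, regardless of the data, the output space and the number of doublings. This tail is optimal, up to a logarithm for zCDP. If failure probabilities may grow by a constant factor, the \emph{expected} reading can be made proportional to the \emph{median} reported bound on every dataset (Theorem~\ref{thm:median}). For RDP of order $\alpha$, both statements round the reported bound up to $1/(\alpha-1)$.
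\item We identify what ex-post RDP does below $1/(\alpha-1)$. Every ex-post RDP mechanism is one step with a smooth, data-dependent Rényi bound, followed by doubling. Conversely, every sufficiently smooth data-dependent bound can be turned into a valid ex-post bound with nearly the same mean. This makes ex-post RDP exponentially cheaper than any odometer, even for a majority vote. See Section~\ref{sec:small}.
\item We give a privacy filter that runs arbitrary ex-post mechanisms under a fixed ex-ante budget, with no cap on the bounds they may report. It is exactly optimal for pure privacy. Unlike for ex-ante RDP, a filter for ex-post RDP must pay for the number of steps, and we determine this cost up to an additive $O(1/(\alpha-1))$. See Section~\ref{sec:filter}.
\end{enumerate}

\subsection{Related Work}
Odometers and filters for ex-ante steps were introduced by \citet{rruv} and developed by \citet{fz}, \citet{lecuyer} and \citet{haney}. \citet{regehr} and \citet{tran} characterise when natural filters for such steps are valid. Theorem~4.5 and Appendix~A of \citet{raisa} show that odometers give ex-post guarantees. We are not aware of an earlier converse.

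Ex-ante guarantees for sequences of ex-post mechanisms were obtained by \citet{hartmann}, \citet{rogers23}, \citet{lebensold} and \citet{ghazi}; see also Theorem~4.3 of \citet{raisa}. These results need the largest bound that a mechanism could report to fit in the remaining budget. \citet{pan} and \citet{taylor} track realised privacy losses using the output distributions of the mechanisms. Our filter needs only the reported numbers.

We hide data-dependent refusals among random ones. Related ideas are the random stopping of \citet{lt} and the random dropping of \citet{ghazi}. Smooth upper bounds are due to \citet{nrs}. They were used to sanitise data-dependent RDP bounds by \citet{pate}, and to test such bounds by \citet{redberg}. Our construction in Section~\ref{sec:small} charges only on rare random events, in the spirit of target charging \citep{cl}.

\section{Background}
This section recalls ex-ante privacy and odometers (Section~\ref{sec:dp}) and the ex-post definitions (Section~\ref{sec:expost}).

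\paragraph{Common Notations}
We write $X\sim X'$ for neighbouring datasets. Our positive results hold for any symmetric neighbourhood relation. When a mechanism and a pair $X\sim X'$ are fixed, $P$ and $Q$ are its output distributions on $X$ and $X'$. Their densities are $p$ and $q$, with respect to a common base measure that we omit from integrals. For a Rényi order $\alpha>1$, we always write
\[
\lambda=\alpha-1 .
\]
We take $p^\alpha q^{-\lambda}$ to be $0$ when $p=0$, and $\infty$ when $p>0=q$. The symbol $\bot$ denotes a refusal to give an output.

\subsection{Differential Privacy Basics}\label{sec:dp}
The Rényi divergence is $D_\alpha(P\|Q)=\lambda^{-1}\ln\int p^\alpha q^{-\lambda}$.

\begin{definition}[\citealp{dmns,dkmmn,mironov,bs}]
A mechanism is $(\eps,\delta)$-DP if $P(A)\le e^\eps Q(A)+\delta$ for all $X\sim X'$ and all events $A$, and $\eps$-DP if this holds with $\delta=0$. It is $(\alpha,\eps)$-RDP if $D_\alpha(P\|Q)\le\eps$ for all $X\sim X'$. It is $\eps$-zCDP if it is $(\alpha,\alpha\eps)$-RDP for all $\alpha>1$.
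\end{definition}

\begin{definition}
Fix pure DP, RDP of order $\alpha$, or zCDP. An \emph{odometer} runs a sequence of mechanisms that satisfy this definition. The next mechanism, its bound, the decision to stop and the final output depend on the data only through earlier outputs. The \emph{reading} $R$ is the sum of the bounds used, with $R=\infty$ if the odometer never stops.
\end{definition}

\begin{theorem}[\citealp{rruv,fz}]\label{thm:known}
Suppose an odometer is aborted just before any step that would take the sum of its bounds above $B$. Then its transcript is $B$-DP, $(\alpha,B)$-RDP or $B$-zCDP, respectively.
\end{theorem}
The theorem is usually stated for finitely many steps. The general case follows because Rényi divergences of orders in $(1,\infty]$ are continuous along increasing $\sigma$-algebras \citep{veh}.

\subsection{Accuracy-First Differential Privacy}\label{sec:expost}
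We use the notation of \citet{raisa}, in which an ex-post mechanism returns a pair $(y,\eps)$. We call $\eps\in[0,\infty]$ the \emph{reported bound}. Reporting $\infty$ makes no promise.

\begin{definition}[\citealp{ligett,ghazi,raisa}]
A mechanism is \emph{$\delta$-approximately ex-post private} if, for all $X\sim X'$,
\[
\int_{\eps<\infty}(p-e^\eps q)_+\le\delta ,
\]
and \emph{pure ex-post private} if this holds with $\delta=0$. It is \emph{$\alpha$-ex-post RDP} if, for all $X\sim X'$,
\begin{equation}\label{eq:def}
\int_{\eps<\infty}e^{-\lambda\eps}p^\alpha q^{-\lambda}\le1 .
\end{equation}
It is \emph{ex-post zCDP} if, for every $\alpha>1$, reporting $\alpha\eps$ in place of $\eps$ makes it $\alpha$-ex-post RDP.
\end{definition}

Approximate ex-post privacy is equivalent to
\begin{equation}\label{eq:test}
\E_P[\phi]\le\E_Q[e^\eps\phi]+\delta
\end{equation}
for all functions $\phi(y,\eps)\in[0,1]$ that vanish when $\eps=\infty$, where $\infty\cdot0=0$. This form also shows that the definition is immune to post-processing, because $\phi$ can be averaged over the post-processing. The probabilistic definition of \citet{whitehouse} requires $P(\eps<\infty,\ p>e^\eps q)\le\delta$. It implies the approximate one, since $(p-e^\eps q)_+\le p\,\I_{p>e^\eps q}$.

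\begin{table}[t]
\centering
\caption{Summary of results. The middle column states whether every ex-post mechanism is an odometer up to a random constant factor. The last column is the guarantee of our filter with budget $B$ and $K$ steps.}
\label{tab:summary}
\smallskip
\small
\begin{tabular}{lll}
\toprule
Ex-post definition & Odometer & Filter without caps\\
\midrule
Pure & Yes & $B$-DP\\
Approximate, probabilistic & Not studied & $(B,2\delta)$-DP\\
RDP of order $\alpha$ & Above $1/\lambda$ only & $(\alpha,\,B+\ln(1+eK)/\lambda)$-RDP\\
zCDP & Yes & See Theorem~\ref{thm:filter}(d)\\
\bottomrule
\end{tabular}
\end{table}

\section{Withholding Outputs in Ex-Post Privacy}\label{sec:withhold}
The obvious way to get an ex-ante guarantee is to replace the output by $\bot$ whenever the reported bound exceeds a budget $B$. This fails.

\begin{example}\label{ex:alarm}
On a dataset with $n$ records, output \textsf{ok} with bound $\eta$ with probability $e^{-\eta n}$. Otherwise output \textsf{alarm} with bound $\infty$. This is pure ex-post private under the add/remove neighbourhood. For $B\ge\eta$, the refusal $\bot$ is impossible on the empty dataset and possible on its neighbours, so no finite pure or Rényi guarantee holds. The infinite bound is not the cause. If we mix in \textsf{alarm} with probability $\kappa$ on every dataset, it can report $\ln(1/\kappa)$, and the privacy loss of $\bot$ still diverges as $\kappa\to0$.
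\end{example}

The remedy is to occasionally withhold cheap outputs too. Suppose an output with bound $\eps$ is released with probability $a(\eps)$, where $a(\infty)=0$, and withheld with probability $w(\eps)=1-a(\eps)$. The following lemma controls the probability of a refusal, even though the definitions say almost nothing about expensive outputs.

\begin{lemma}\label{lem:key}
If a mechanism is $\delta$-approximately ex-post private, then
\begin{equation}\label{eq:key-pure}
\E_P[w]\le\E_Q[1-ae^{-\eps}]+\delta .
\end{equation}
If it is $\alpha$-ex-post RDP, then
\begin{equation}\label{eq:key}
\int_{\eps<\infty}w\,e^{-\lambda\eps}p^\alpha q^{-\lambda}\le\alpha\,\E_P[1-ae^{-\lambda\eps/\alpha}]-\lambda\,\E_Q[w],
\end{equation}
and consequently
\begin{equation}\label{eq:key-rdp}
\E_P[w]\le\frac\alpha\lambda\,\E_Q[1-ae^{-\lambda\eps/\alpha}] .
\end{equation}
\end{lemma}
\begin{proof}
For \eqref{eq:key-pure}, apply \eqref{eq:test} to $\phi=ae^{-\eps}$ with $P$ and $Q$ exchanged.

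Convexity of $t\mapsto t^\alpha$ gives $u^\alpha v^{-\lambda}\ge\alpha u-\lambda v$ for $u,v\ge0$. Take $u=e^{-\lambda\eps/\alpha}p$ and $v=q$, multiply by $a$ and integrate:
\[
\int_{\eps<\infty}a\,e^{-\lambda\eps}p^\alpha q^{-\lambda}\ge\alpha\,\E_P[ae^{-\lambda\eps/\alpha}]-\lambda\,\E_Q[a].
\]
Subtracting this from \eqref{eq:def}, whose right side is $1=\alpha-\lambda$, proves \eqref{eq:key}. Its left side is non-negative, so exchanging $P$ and $Q$ gives \eqref{eq:key-rdp}.
\end{proof}

In particular, it is enough to withhold in proportion to the reported bound.

\begin{corollary}\label{cor:ratio}
Let $s>0$, and suppose that $\eps\,a(\eps)\le s\,w(\eps)$ for all finite $\eps$. Then $\E_P[w]\le r(s)\,\E_Q[w]$, where
\[
r(s)=\begin{cases}
1+s&\text{for pure ex-post privacy},\\
1+1/\lambda+s&\text{for $\alpha$-ex-post RDP},\\
(1+\sqrt s)^2&\text{for ex-post zCDP}.
\end{cases}
\]
\end{corollary}
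\begin{proof}
For every $\kappa>0$, the assumption gives
\begin{equation}\label{eq:linear}
1-ae^{-\kappa\eps}=w+a(1-e^{-\kappa\eps})\le(1+\kappa s)w .
\end{equation}
Use this with $\kappa=1$ in \eqref{eq:key-pure} and with $\kappa=\lambda/\alpha$ in \eqref{eq:key-rdp}. For zCDP, the bound at order $\alpha$ is $\alpha\eps$, so $\kappa=\lambda$ and the ratio is $(1+1/\lambda)(1+\lambda s)$. Choose $\lambda=1/\sqrt s$.
\end{proof}

\section{Ex-Post Mechanisms as Odometers}\label{sec:odometer}
In this section, we prove the converse of the odometer theorem of \citet{raisa}. From here on, the main text gives proof ideas, and Appendix~\ref{app:proofs} gives the complete proofs.

An odometer \emph{reproduces} an ex-post mechanism $\M$ if, on every dataset, its output $(y,\eps)$ has the same distribution as that of $\M$ on the set $\{\eps<\infty\}$. If $\M$ only reports finite bounds, this is equality in distribution.

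\paragraph{The Construction}
Choose an initial budget $s_0>0$, and let $s_k=2^ks_0$. Define
\[
w_{-1}(\eps)=1,\qquad w_k(\eps)=\min(1,\eps/s_k)\quad(k\ge0),\qquad S_k(X)=\E_{(y,\eps)\sim\M(X)}[w_k(\eps)] .
\]
For $k\ge0$, the step $\N_k(X)$ returns
\begin{equation}\label{eq:step}
\bot\ \text{ with probability }\ \frac{S_k(X)}{S_{k-1}(X)},\qquad
(y,\eps)\ \text{ with density }\ \frac{w_{k-1}(\eps)-w_k(\eps)}{S_{k-1}(X)}\,p(y,\eps),
\end{equation}
where $p$ is the density of $\M(X)$. If $S_{k-1}(X)=0$, it returns $\bot$. The \emph{doubling odometer} of $\M$ runs $\N_0,\N_1,\dots$ independently and returns the first output other than $\bot$. We write $\tau$ for the index of that step.

The quantities $S_k(X)$ never need to be computed. The same transcript is obtained by running $\M$ once, drawing a uniform $U\in(0,1)$, and answering $\bot$ as long as $U\le w_k(\eps)$.

\begin{theorem}\label{thm:main}
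The doubling odometer reproduces $\M$, and $\Pr(\tau>k\mid y,\eps)=w_k(\eps)$. Its steps are ex-ante private:
\begin{enumerate}
\item[(a)] If $\M$ is pure ex-post private, then $\N_k$ is $cs_k$-DP with $c=3/2$.
\item[(b)] If $\M$ is $\alpha$-ex-post RDP and $s_0=1/\lambda$, then $\N_k$ is $(\alpha,cs_k)$-RDP with $c=3$.
\item[(c)] If $\M$ is ex-post zCDP, then $\N_k$ is $cs_k$-zCDP with $c=140$.
\end{enumerate}
In each case, on every dataset and for every $z>0$, the reading satisfies
\[
\Pr\big(R>z\max(\eps,s_0)\ \big|\ y,\eps\big)\le 4c/z .
\]
\end{theorem}
\begin{proof}[Proof idea]
By Corollary~\ref{cor:ratio}, the normalising constants $S_k$ change little between neighbours. This suffices for (a). Under the Rényi definitions there is a further obstacle. Step $k$ conditions on an event of probability $S_{k-1}$, which can be tiny, and conditioning can inflate a Rényi moment by $1/S_{k-1}$. Inequality~\eqref{eq:key} removes this factor. The outputs released earlier already use up nearly all of the allowance in \eqref{eq:def}, so the remaining outputs have a moment proportional to $S_{k-1}$.
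\end{proof}

In (a) and (c), $s_0$ can be arbitrarily small at no cost, because there is no union bound over the doublings. The heavy tail of the overhead is unavoidable.

\begin{theorem}\label{thm:tail}
There is a universal $c_0>0$ with the following property. Let $z\ge3$ and $0<\eta\le1/(z\ln z)$. In the case of RDP, let also $\lambda\ge1/\eta$. Under each of the three definitions, there are a mechanism and a dataset on which it always reports $\eta$, such that every odometer reproducing the mechanism satisfies, on this dataset,
\[
\Pr(R>z\eta)\ge\begin{cases}c_0/z&\text{for pure DP and RDP},\\ c_0/(z\ln z)&\text{for zCDP}.\end{cases}
\]
\end{theorem}
\begin{proof}[Proof idea]
In Example~\ref{ex:alarm}, an odometer cannot stop within budget $z\eta$ on the runs that correspond to \textsf{alarm}. These have probability about $1/z$ when there are $1/(z\eta)$ records. That dataset is too close to the empty one for the budget to separate them.
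\end{proof}

An accuracy-first analyst usually needs only a small failure probability, and not the exact output distribution. In that case the tail can be removed. Let $m(X)$ be the smallest $m\ge s_0$ such that $\M(X)$ reports at most $m$ with probability at least $1/2$.

\begin{theorem}\label{thm:median}
In each case of Theorem~\ref{thm:main}, there is an odometer such that, for every dataset $X$ and event $A$,
\[
\Pr(\text{the odometer outputs an element of }A)\le33\Pr(\M(X)\in A)
\qquad\text{and}\qquad
\E[R]\le C\,m(X),
\]
where $C$ is a universal constant.
\end{theorem}
\begin{proof}[Proof idea]
Run batches of copies of the doubling odometer, with larger batches lagging further behind so that their costs are summable. Stop when a quarter of some batch has finished. This locates a scale at which $\M$ succeeds with constant probability, and we sample at that scale by rejection.
\end{proof}

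Taking $A$ to be the set of inaccurate outputs transfers any accuracy guarantee from $\M$ to the odometer. Hence pure ex-post privacy and ex-post zCDP improve on adaptive ex-ante composition by at most constant factors in cost and failure probability, for every task and on every dataset.

\section{Ex-Post RDP with Small Bounds}\label{sec:small}
For ex-post RDP, the doubling odometer starts from the budget $1/\lambda$. In this section, we show that the definition changes character below that scale.

\begin{definition}[After \citealp{nrs}]
A function $u(X)\in[0,\infty)$ is a \emph{$\theta$-smooth local bound} for a mechanism $\N$ if, for all $X\sim X'$,
\[
D_\alpha(\N(X)\,\|\,\N(X'))\le u(X)\qquad\text{and}\qquad u(X)\le e^\theta u(X') .
\]
\end{definition}

The first step of the doubling odometer has such a bound, and it is determined by the mean of the reported bounds.

\begin{theorem}\label{thm:first}
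Let $\M$ be $\alpha$-ex-post RDP and $s_0=1/\lambda$. Then
\[
u(X)=e^2\,\E_{(y,\eps)\sim\M(X)}[\min(\eps,1/\lambda)]
\]
is a $(2/\lambda)$-smooth local bound for $\N_0$. The odometer continues past $\N_0$ with probability $\lambda u(X)/e^2$.
\end{theorem}
\begin{proof}[Proof idea]
Smoothness is Corollary~\ref{cor:ratio}. The release probability $(1-\lambda\eps)_+$ is at most the weight $e^{-\lambda\eps}$ in \eqref{eq:def}, so only the refusal can push the Rényi moment above one.
\end{proof}

Conversely, a smooth local bound can be reported as an ex-post bound with almost no loss in the mean.

\begin{theorem}\label{thm:poisson}
Let $0<\gamma\le1/4$, and let $u$ be a $(\gamma/\alpha)$-smooth local bound for $\N$. Consider the mechanism that outputs $\N(X)$ and independently reports
\[
\eps=\frac\gamma\lambda J,\qquad J\sim\mathrm{Poisson}\Big(\frac{\lambda u(X)}{\gamma(1-3\gamma)}\Big).
\]
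This mechanism is $\alpha$-ex-post RDP, and $\E[\eps]=u(X)/(1-3\gamma)$.
\end{theorem}
\begin{proof}[Proof idea]
The integral in \eqref{eq:def} factorises. The factor from $J$ has a closed form, which is at most $e^{-\lambda u(X)}$ and cancels the factor from $\N$.
\end{proof}

Together with Theorem~\ref{thm:main}, these results describe ex-post RDP up to constants in the bounds and in the smoothness. Every such mechanism is built from one step with a smooth local bound and a sequence of ex-ante steps, and both kinds of step are allowed by the definition. The first kind is a real addition to odometers.

\begin{theorem}\label{thm:separation}
Let records take values in $\{-1,+1\}$, with the add/remove neighbourhood, and let $d$ be their sum. Fix $\alpha>1$.
\begin{enumerate}
\item[(a)] Some $\alpha$-ex-post RDP mechanism returns the sign of $d$ except with probability at most $e^{-|d|/(8\alpha)}$. Its reported bound has median $0$ and mean $e^{-|d|/(8\alpha)}/(16\alpha)$.
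\item[(b)] Let $n\ge\alpha$. Suppose an odometer of order $\alpha$ returns the correct sign with probability at least $0.9$ on both unanimous datasets of size $n$. Then, on each of them, $R>\alpha/(400n^2)$ with probability at least $0.6$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea]
For (a), apply Theorem~\ref{thm:poisson} to a logistic response. For (b), abort the odometer at the stated budget and bound the total variation distance between the two datasets.
\end{proof}

Taking $n=\lceil47\alpha\rceil$ shows that, for $\alpha\ge2$, the floor $1/\lambda$ in Theorem~\ref{thm:median} has the optimal order.

\section{Privacy Filters without Caps}\label{sec:filter}
We now turn to a curator with a fixed budget $B>0$, who serves an analyst choosing $K$ ex-post mechanisms adaptively. After each mechanism has run, a \emph{filter} either releases its output, or returns $\bot$ and ends the interaction. A filter may know the mechanisms, but it sees the data only through their outputs. Its privacy guarantee refers to the whole view of the analyst.

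Algorithm~\ref{alg:filter} releases an output with bound $\eps$, when the remaining budget is $b$, with probability
\begin{equation}\label{eq:accept}
a_b(\eps)=\begin{cases}
1&\eps=0,\\[1mm]
\dfrac{e^b-1}{e^b-e^{-\eps}}&0<\eps\le b,\\[3mm]
0&\eps>b .
\end{cases}
\end{equation}

\begin{algorithm}[t]
\caption{Privacy Filter for Ex-Post Mechanisms}
\label{alg:filter}
\KwIn{Dataset $X$, budget $B$, number of steps $K$}
$b\gets B$\;
\For{$1\le t\le K$}{
 Receive $\M_t$ from the analyst and run $(y_t,\eps_t)\gets\M_t(X)$\;
 With probability $1-a_b(\eps_t)$, release $\bot$ and stop\;
 Release $(y_t,\eps_t)$ and set $b\gets b-\eps_t$\;
}
\end{algorithm}

\begin{theorem}\label{thm:filter}
Algorithm~\ref{alg:filter} has the following properties.
\begin{enumerate}
\item[(a)] Any sequence of outputs whose bounds sum to $\eps\le B$ is released in full with probability at least $(e^B-e^\eps)/(e^B-1)$.
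\item[(b)] If each $\M_t$ is $\delta_t$-approximately ex-post private and $\sum_t\delta_t\le\delta$ on every run, the view is $(B,2\delta)$-DP. In particular, it is $B$-DP for pure ex-post mechanisms.
\item[(c)] If each $\M_t$ is $\alpha$-ex-post RDP, the view is $(\alpha,B+\ln(1+eK)/\lambda)$-RDP. If $\alpha\ge2$, it is also $(B+\ln(1/\delta)/\lambda,\delta)$-DP for every $\delta\in(0,1)$, regardless of $K$.
\item[(d)] Let each $\M_t$ be ex-post zCDP, let $\gamma\in(0,1]$, and replace \eqref{eq:accept} by $a_b(\eps)=(1-\gamma\eps/B)\I_{\eps\le b}$. Then any sequence whose bounds sum to at most $B$ is released in full with probability at least $1-\gamma$. For every $\delta\in(0,1)$, the view is
\[
\Big(B+2\sqrt{B\ln(1/\delta)}+2\sqrt{B/\gamma},\ \delta\Big)\text{-DP}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea]
The rule \eqref{eq:accept} solves $1-ae^{-\eps}=e^b(1-a)$. By Lemma~\ref{lem:key}, a refusal then costs essentially the remaining budget, and there is at most one refusal. For the Rényi definitions, a supermartingale controls the loss of the released outputs.
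\end{proof}

For example, with $B=5$, a sequence of total bound $2$ is released with probability above $0.95$. The second guarantee in (c) is the one that the standard conversion \citep{mironov} gives for an ex-ante $(\alpha,B)$-RDP mechanism. Combined with Theorem~\ref{thm:poisson}, it gives a worst-case guarantee for adaptive data-dependent accounting in which each step is charged, on average, little more than its smooth local bound.

Both the premature refusals and the dependence on $K$ are necessary.

\begin{theorem}\label{thm:optimal}
Let $K\ge1$.
\begin{enumerate}
\item[(a)] For $0<\eps\le B$, there are $K$ pure ex-post mechanisms and a dataset on which their bounds always sum to $\eps$, such that every $B$-DP filter releases all $K$ outputs on this dataset with probability at most
\[
\frac{e^{B+\eps/K}-e^\eps}{e^{B+\eps/K}-1} .
\]
Algorithm~\ref{alg:filter} attains this value, which tends to the bound of Theorem~\ref{thm:filter}(a) as $K\to\infty$.
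\item[(b)] Suppose a filter is $(\alpha,B')$-RDP for all sequences of $K$ $\alpha$-ex-post RDP mechanisms, and releases every initial sequence of outputs with total bound $0$ with probability at least $\sigma$. Then $B'\ge\ln(1+\sigma K)/\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea]
For (a), every possible history has its own neighbouring dataset, which makes that history as likely as allowed and then raises an alarm. For (b), the possibility of an infinite bound leaves room in \eqref{eq:def} for informative outputs with bound zero. Each of the $K+1$ points where a run of such outputs can end then contributes separately to the Rényi moment.
\end{proof}

\section{Discussion and Conclusion}

\paragraph{Interpreting Ex-Post Privacy Bounds}
A pure or zero-concentrated ex-post bound can be read as the reading of an odometer, up to a random constant factor. An ex-post RDP bound can be read in this way after rounding it up to $1/(\alpha-1)$, which is about $0.053$ for $\alpha=20$. Below that value, the mean of the bound controls the local privacy loss, but a single reported value says little. The mechanism of Theorem~\ref{thm:separation} usually reports zero while revealing the majority. Mechanisms that are already odometers, such as the Brownian mechanism, keep the stronger meaning at all scales.

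\citet{raisa} ask how to compare mechanisms whose bounds are random variables. Theorem~\ref{thm:median} gives a coarse answer. The upper half of the distribution can always be removed at constant cost, so up to constants, and above the floor for RDP, the median on each dataset is an adequate summary.

\paragraph{Limitations}
The constants in Theorems~\ref{thm:main} and~\ref{thm:median} are not optimised. Constant factors matter in practice, so these theorems do not diminish the value of noise reduction. The smoothness parameters in Theorems~\ref{thm:first} and~\ref{thm:poisson} agree only up to a constant, and only when $\alpha$ is bounded away from $1$. We have not studied an odometer representation for approximate ex-post privacy, and we have not evaluated the filter empirically.

\paragraph{Conclusion}
Pure and zero-concentrated ex-post privacy describe the same algorithms as the doubling method, up to a constant factor in cost. Ex-post RDP adds one further ingredient, smooth data-dependent accounting. Mechanisms under all of these definitions can be run under a fixed ex-ante budget without a cap on their cost, at a price that we have determined exactly for pure privacy.

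\begin{thebibliography}{99}
\small
\bibitem[Bun and Steinke(2016)]{bs} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem[Cohen and Lyu(2023)]{cl} E.~Cohen and X.~Lyu. The target-charging technique for privacy analysis across interactive computations. In \emph{NeurIPS}, 2023.
\bibitem[Dwork et~al.(2006a)]{dkmmn} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor. Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.
\bibitem[Dwork et~al.(2006b)]{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[Feldman and Zrnic(2021)]{fz} V.~Feldman and T.~Zrnic. Individual privacy accounting via a Rényi filter. In \emph{NeurIPS}, 2021.
\bibitem[Ghazi et~al.(2025)]{ghazi} B.~Ghazi, P.~Kamath, A.~Knop, R.~Kumar, P.~Manurangsi, and C.~Zhang. Private hyperparameter tuning with ex-post guarantee. arXiv:2508.15183, 2025.
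\bibitem[Haney et~al.(2023)]{haney} S.~Haney, M.~Shoemate, G.~Tian, S.~Vadhan, A.~Vyrros, V.~Xu, and W.~Zhang. Concurrent composition for interactive differential privacy with adaptive privacy-loss parameters. In \emph{CCS}, 2023.
\bibitem[Hartmann et~al.(2022)]{hartmann} V.~Hartmann, V.~Bindschaedler, A.~Bentkamp, and R.~West. Privacy accounting $\varepsilon$conomics: Improving differential privacy composition via a posteriori bounds. \emph{PoPETs}, 2022.
\bibitem[Lebensold et~al.(2024)]{lebensold} J.~Lebensold, D.~Precup, and B.~Balle. On the privacy of selection mechanisms with Gaussian noise. In \emph{AISTATS}, 2024.
\bibitem[Lécuyer(2021)]{lecuyer} M.~Lécuyer. Practical privacy filters and odometers with Rényi differential privacy and applications to differentially private deep learning. arXiv:2103.01379, 2021.
\bibitem[Ligett et~al.(2017)]{ligett} K.~Ligett, S.~Neel, A.~Roth, B.~Waggoner, and Z.~S. Wu. Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. In \emph{NeurIPS}, 2017.
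\bibitem[Liu and Talwar(2019)]{lt} J.~Liu and K.~Talwar. Private selection from private candidates. In \emph{STOC}, 2019.
\bibitem[Mironov(2017)]{mironov} I.~Mironov. Rényi differential privacy. In \emph{CSF}, 2017.
\bibitem[Nissim et~al.(2007)]{nrs} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
\bibitem[Pan(2023)]{pan} M.~Pan. Actual knowledge gain as privacy loss in local privacy accounting. arXiv:2307.08159, 2023.
\bibitem[Papernot et~al.(2018)]{pate} N.~Papernot, S.~Song, I.~Mironov, A.~Raghunathan, K.~Talwar, and Ú.~Erlingsson. Scalable private learning with PATE. In \emph{ICLR}, 2018.
\bibitem[Räisä et~al.(2025)]{raisa} O.~Räisä, A.~Koskela, and A.~Honkela. Accuracy-first Rényi differential privacy and post-processing immunity. arXiv:2509.22213, 2025.
\bibitem[Redberg et~al.(2023)]{redberg} R.~Redberg, Y.~Zhu, and Y.-X. Wang. Generalized PTR: User-friendly recipes for data-adaptive algorithms with differential privacy. In \emph{AISTATS}, 2023.
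\bibitem[Regehr et~al.(2026)]{regehr} M.~Regehr, B.~Hu, E.~Leeman, P.~Manurangsi, P.~Tholoniat, and M.~Lécuyer. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.
\bibitem[Rogers et~al.(2016)]{rruv} R.~Rogers, A.~Roth, J.~Ullman, and S.~Vadhan. Privacy odometers and filters: Pay-as-you-go composition. In \emph{NeurIPS}, 2016.
\bibitem[Rogers et~al.(2023)]{rogers23} R.~Rogers, G.~Samorodnitsky, Z.~S. Wu, and A.~Ramdas. Adaptive privacy composition for accuracy-first mechanisms. In \emph{NeurIPS}, 2023.
\bibitem[Taylor et~al.(2026)]{taylor} S.~Taylor, P.~Vippathalla, and J.~Coon. Realisation-level privacy filtering. arXiv:2604.08630, 2026.
\bibitem[Tran et~al.(2026)]{tran} L.~Tran, A.~Koskela, O.~Räisä, and A.~Honkela. $f$-differential privacy filters: Validity and approximate solutions. arXiv:2602.06756, 2026.
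\bibitem[van Erven and Harremoës(2014)]{veh} T.~van Erven and P.~Harremoës. Rényi divergence and Kullback--Leibler divergence. \emph{IEEE Transactions on Information Theory}, 60(7), 2014.
\bibitem[Whitehouse et~al.(2022)]{whitehouse} J.~Whitehouse, Z.~S. Wu, A.~Ramdas, and R.~Rogers. Brownian noise reduction: Maximizing privacy subject to accuracy constraints. In \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app:proofs}

\subsection{Preliminary Facts}
Write $\Gamma_\alpha(P\|Q)=\int p^\alpha q^{-\lambda}$ for the Rényi moment. For $\beta\notin\{0,1\}$, let
\[
f_\beta(t)=\frac{t^\beta-1-\beta(t-1)}{\beta(\beta-1)} .
\]
Then $f_\beta(1)=f_\beta'(1)=0$ and $f_\beta''(t)=t^{\beta-2}$. If $P$ and $Q$ are mutually absolutely continuous, then
\begin{equation}\label{eq:f}
\E_Q[f_\alpha(p/q)]=\frac{\Gamma_\alpha(P\|Q)-1}{\alpha\lambda},\qquad
\E_Q[f_{1-\alpha}(p/q)]=\frac{\Gamma_\alpha(Q\|P)-1}{\alpha\lambda}.
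\end{equation}
For $1<\alpha\le\beta$ we have $t^{\alpha-2}\le t^{\beta-2}+t^{-\beta-1}$, and so $f_\alpha\le f_\beta+f_{1-\beta}$. Hence
\begin{equation}\label{eq:orders}
\frac{\Gamma_\alpha(P\|Q)-1}{\alpha(\alpha-1)}\le\frac{\Gamma_\beta(P\|Q)+\Gamma_\beta(Q\|P)-2}{\beta(\beta-1)} .
\end{equation}
We also use the data-processing inequality \citep{veh} in the following form. For disjoint events $A_i$,
\begin{equation}\label{eq:dpi}
\sum_iP(A_i)^\alpha Q(A_i)^{-\lambda}\le\Gamma_\alpha(P\|Q).
\end{equation}

\subsection{Ex-Post Mechanisms as Odometers}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:first}]
\textbf{Distribution.}
The odometer reaches step $k$ with probability $S_{k-1}(X)$. It therefore stops at step $k$ with output density $(w_{k-1}-w_k)p$. For finite $\eps$ we have $w_k(\eps)\to0$. Summing over all steps gives the density $p$, and summing over the steps after $k$ gives $w_kp$. This proves the first two claims.

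\textbf{Setup for privacy.}
Fix $X\sim X'$, and write $S_k=S_k(X)$ and $S_k'=S_k(X')$. For every $k\ge-1$ and finite $\eps$, we have $\eps(1-w_k)\le s_kw_k$, where $s_{-1}=s_0/2$. Corollary~\ref{cor:ratio} gives
\begin{equation}\label{eq:S}
S_k\le r_kS_k'\quad\text{and}\quad S_k'\le r_kS_k,\qquad\text{where } r_k=r(s_k).
\end{equation}
If $S_{k-1}=0$, then $S_{k-1}'=0$, and $\N_k$ returns $\bot$ on both datasets. We may therefore assume that both are positive. Note that $0\le w_{k-1}-w_k\le w_{k-1}$, and that this difference vanishes unless $\eps<s_k$.

\textbf{Pure privacy.}
By \eqref{eq:step} and \eqref{eq:S}, the likelihood ratio of $\N_k$ is at most $e^{s_k}r_{k-1}$ at a released output and at most $r_kr_{k-1}$ at $\bot$. Both are at most $e^{s_k+s_{k-1}}=e^{3s_k/2}$.

\textbf{Rényi moments.}
Let $\Gamma_\alpha$ denote the moment of $\N_k(X)$ against $\N_k(X')$. By \eqref{eq:step},
\begin{align}
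\Gamma_\alpha&=\frac{(S_{k-1}')^\lambda}{S_{k-1}^\alpha}\int_{\eps<s_k}(w_{k-1}-w_k)p^\alpha q^{-\lambda}
+\Big(\frac{S_k}{S_{k-1}}\Big)^\alpha\Big(\frac{S_k'}{S_{k-1}'}\Big)^{-\lambda}\label{eq:moment-exact}\\
&\le\frac{r_{k-1}^\lambda}{S_{k-1}}\int_{\eps<s_k}w_{k-1}\,p^\alpha q^{-\lambda}+(r_kr_{k-1})^\lambda ,\label{eq:moment}
\end{align}
where we used $S_k\le S_{k-1}$.

\textbf{RDP, first step.}
Now $\lambda s_k=2^k$ and $r_k^\lambda\le e^{1+2^k}$. For $k=0$, we have $1-w_0=(1-\lambda\eps)_+\le e^{-\lambda\eps}$. By \eqref{eq:moment-exact} and \eqref{eq:def},
\[
\Gamma_\alpha\le1+r_0^\lambda S_0\le1+e^2S_0 .
\]
This is at most $e^3$, so $\N_0$ is $(\alpha,3s_0)$-RDP. It also bounds the divergence of $\N_0$ by $e^2S_0/\lambda=u(X)$. By \eqref{eq:S} with $r_0=1+2/\lambda$, the function $u$ is $(2/\lambda)$-smooth. Since the odometer continues with probability $S_0$, this proves Theorem~\ref{thm:first}.

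\textbf{RDP, later steps.}
Let $k\ge1$. Apply \eqref{eq:key} and \eqref{eq:linear} to $w_{k-1}$, and use $S_{k-1}'\ge S_{k-1}/r_{k-1}\ge(1-1/\lambda-s_{k-1})S_{k-1}$. This gives
\[
\int_{\eps<\infty}w_{k-1}e^{-\lambda\eps}p^\alpha q^{-\lambda}\le(\alpha+\lambda s_{k-1})S_{k-1}-\lambda S_{k-1}'\le(2+2^k)S_{k-1}.
\]
Put $x=2^k\ge2$. On $\{\eps<s_k\}$ we have $e^{\lambda\eps}\le e^x$, so \eqref{eq:moment} gives
\[
\Gamma_\alpha\le e^{3x/2}\big(e(2+x)+e^2\big)\le e^{3x}=e^{3\lambda s_k}.
\]

\textbf{zCDP.}
Fix any $\alpha>1$ and $k\ge0$, and put $v=\alpha\lambda s_k$, so that $\lambda\sqrt{s_k}\le\sqrt v$. Since $r(s)\le e^{2\sqrt s}$, we have $r_k^\lambda\le e^{2\sqrt v}$ and $r_{k-1}^\lambda\le e^{\sqrt{2v}}$. Apply \eqref{eq:key} and \eqref{eq:linear} with the bound $\alpha\eps$, and use $S_{k-1}'\ge(1-2\sqrt{s_{k-1}})S_{k-1}$. This gives
\[
\int_{\eps<\infty}w_{k-1}e^{-\alpha\lambda\eps}p^\alpha q^{-\lambda}\le\alpha(1+\lambda s_{k-1})S_{k-1}-\lambda S_{k-1}'\le\Big(1+\frac v2+\sqrt{2v}\Big)S_{k-1}.
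\]
On $\{\eps<s_k\}$ we have $e^{\alpha\lambda\eps}\le e^v$, so \eqref{eq:moment} gives
\[
\Gamma_\alpha\le e^{3v/2+2\sqrt{2v}}+e^{(2+\sqrt2)\sqrt v}\le2e^{3v/2+7\sqrt v/2}.
\]
The same bound holds with $X$ and $X'$ exchanged, so the two output distributions are mutually absolutely continuous.

If $v\ge1/16$, then $\ln\Gamma_\alpha\le(16\ln2+3/2+14)v\le27v$. If $v<1/16$, choose $\beta>\alpha$ with $\beta(\beta-1)s_k=1/16$. At order $\beta$, both moments are at most $2e^{31/32}<5.3$. Then \eqref{eq:orders} gives $\Gamma_\alpha-1\le16\cdot8.6\,v\le140v$. In both cases, the divergence is at most $140v/\lambda=140\alpha s_k$.

\textbf{Reading.}
We have $R=c(s_0+\dots+s_\tau)<2cs_\tau$. Let $\bar\eps=\max(\eps,s_0)$. The claim is trivial unless $z>4c$. In that case, $R>z\bar\eps$ implies $\tau\ge1$ and $s_{\tau-1}>z\bar\eps/(4c)$. It therefore implies $\tau>k$, where $k\ge0$ is the smallest index with $s_k>z\bar\eps/(4c)$. The conditional probability of this event is $w_k(\eps)\le\eps/s_k\le4c/z$.
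\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Identify a dataset with its number of records $n\ge0$. The mechanism outputs \textsf{ok} with bound $\eta$ with probability $\pi_n$, and \textsf{alarm} with bound $\infty$ otherwise.

For pure privacy and RDP, let $\pi_n=e^{-\eta n}$. This is pure ex-post private, and hence ex-post RDP, because $e^{-\lambda\eps}p^\alpha q^{-\lambda}\le p$. For zCDP, let $\pi_n=e^{-\eta n^2}$. This is ex-post zCDP, because $\lambda(n\pm1)^2-\alpha n^2=\alpha\lambda-(n\mp\lambda)^2\le\alpha\lambda$. In both cases, the bound on the empty dataset is always $\eta$.

Take an odometer that reproduces the mechanism. Put $B=z\eta$ and $\ell_n=-\ln\Pr_n(R>B)$. On the empty dataset, the odometer outputs \textsf{ok} almost surely. By Theorem~\ref{thm:known}, the transcripts aborted at $B$ are mutually absolutely continuous for all $n$, so no other output can occur with $R\le B$ on any dataset. Hence
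\[
\Pr\nolimits_n(R>B)\ge1-\pi_n .
\]

For RDP, Theorem~\ref{thm:known} and \eqref{eq:dpi} give $\ell_i\le(\alpha/\lambda)\ell_{i+1}+B$. For pure DP, the same holds with $1$ in place of $\alpha/\lambda$. Take $n=\lceil1/B\rceil\le2/B$. Then $1-\pi_n\ge1/(2z)$, and in the case of RDP, $n/\lambda\le2/z$. Therefore
\[
\ell_0\le e^{2/z}(\ell_n+nB)\le e^{2/z}(\ln(2z)+2)=\ln z+O(1).
\]

For zCDP, we have $\ell_i\le(\alpha/\lambda)\ell_{i+1}+\alpha B$ for every $\alpha$. Optimising over $\alpha$ gives $\sqrt{\ell_i}\le\sqrt{\ell_{i+1}}+\sqrt B$. Take $n=\lceil(B\ln z)^{-1/2}\rceil\le2(B\ln z)^{-1/2}$. Then $1-\pi_n\ge1/(2z\ln z)$, and
\[
\ell_0\le\Big(\sqrt{\ln(2z\ln z)}+2/\sqrt{\ln z}\Big)^2=\ln(z\ln z)+O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:median}]
\textbf{The odometer.}
For $j\ge1$, batch $j$ consists of $64j$ independent copies of the doubling odometer. The first phase runs in rounds $i=0,1,\dots$. In round $i$, each batch $j\le i+1$ performs step $i-j+1$ of its unfinished copies. The phase ends after the first round $I$ in which some batch has at least a quarter of its copies finished. Let $T\le I$ be the step just performed by the first such batch.

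The second phase runs $\N_0,\dots,\N_T$ afresh, repeatedly, until one of these steps gives an output other than $\bot$. The odometer returns that output.

\textbf{Output distribution.}
Let $G_k=1-S_k(X)=\Pr(\tau\le k)$. Imagine that every batch runs forever, and let $T_j$ be the step at which a quarter of batch $j$ has finished. Then $I=\min_j(T_j+j-1)$, and $T=T_j$ for some $j$.

For $g\in(0,1)$, a single copy finishes at a step $k$ with $G_k\le g$ with probability at most $g$. For $T_j$ to be such a step, at least $16j$ copies must do so. This has probability at most $2^{64j}g^{16j}=(16g)^{16j}$. Summing over $j$ gives
\[
\Pr(I<\infty,\ G_T\le g)\le2(16g)^{16}\qquad\text{for }g\le1/32 .
\]
It follows that
\begin{equation}\label{eq:G}
\E\big[G_T^{-2}\,\I_{I<\infty}\big]\le32^2+\int_{32}^\infty4x(16/x)^{16}\,\mathrm dx\le33^2 .
\end{equation}
Given the first phase, the output has density $(1-w_T)p/G_T\le p/G_T$. By \eqref{eq:G} and Jensen's inequality, the unconditional density is at most $33p$.

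\textbf{Reading.}
Assume $m=m(X)<\infty$. Let $k$ be the smallest index with $s_k\ge4m$, so that $s_k<8m$. Then $G_k\ge\frac12\cdot\frac34=\frac38$. Hoeffding's inequality gives, for $j\ge1$,
\[
\Pr(I\ge k+j)\le\Pr(T_j>k)\le e^{-2\cdot64j\cdot(1/8)^2}=e^{-2j}.
\]
Hence $I$ is finite almost surely, and $\E[s_I^2]\le s_k^2\big(1+\sum_{j\ge1}4^je^{-2j}\big)\le3s_k^2$.

Round $i$ costs at most $\sum_{j\ge1}64j\cdot c\,s_i2^{1-j}=256cs_i$, so the first phase costs at most $512cs_I$. Each attempt in the second phase costs at most $2cs_I$, and the conditional expected number of attempts is $1/G_T$. By the Cauchy--Schwarz inequality and \eqref{eq:G},
\[
\E[R]\le(512+2\cdot33)\,c\sqrt{\E[s_I^2]}\le Cm .\qedhere
\]
\end{proof}

\subsection{Ex-Post RDP with Small Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
The formula for the mean is immediate. Fix $X\sim X'$, and let $\mu$ and $\mu'$ be the two Poisson means. If $\mu=0$, then $\mu'=0$ and $\N(X)$ has the same distribution as $\N(X')$, so \eqref{eq:def} holds.

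Otherwise, write $\mu'=e^x\mu$ with $|x|\le\gamma/\alpha$. The integral in \eqref{eq:def} is the product of $\Gamma_\alpha(\N(X)\|\N(X'))\le e^{\lambda u(X)}$ and
\[
\sum_{j\ge0}e^{-\gamma j}\Big(\frac{e^{-\mu}\mu^j}{j!}\Big)^\alpha\Big(\frac{e^{-\mu'}(\mu')^j}{j!}\Big)^{-\lambda}=e^{\mu\psi},
\qquad\text{where }\psi=-\alpha+\lambda e^x+e^{-\gamma-\lambda x}.
\]
We can rewrite $\psi$ as
\[
\psi=(e^{-\lambda x}-1+\lambda x)+\lambda(e^x-1-x)-(1-e^{-\gamma})e^{-\lambda x}.
\]
Both $|x|$ and $|\lambda x|$ are at most $\gamma$. The first two terms therefore sum to at most $\alpha\lambda x^2e^\gamma/2\le\gamma^2$. The subtracted term is at least $\gamma(1-\gamma/2)(1-\gamma)\ge\gamma-3\gamma^2/2$. Thus $\psi\le-\gamma(1-3\gamma)$ and $\mu\psi\le-\lambda u(X)$, so the product is at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
(a) Let $\eta=1/(8\alpha)$ and $h(x)=1/(1+e^{-x})$. Let $\N$ output $+1$ with probability $h(\eta d)$, and $-1$ otherwise. Its error probability is at most $e^{-\eta|d|}$.

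For neighbours with sums $d$ and $d'$, put $\pi=h(\eta d)$ and $\pi'=h(\eta d')$. The derivative $h(1-h)$ of $h$ is at most $e^{-|x|}$, and its logarithm is $1$-Lipschitz. Hence $|\pi-\pi'|\le\eta e^\eta\pi'(1-\pi')$, and
\[
\E_Q[(p/q-1)^2]=\frac{(\pi-\pi')^2}{\pi'(1-\pi')}\le\eta^2e^{3\eta}e^{-\eta|d|}.
\]
The likelihood ratio lies in $[e^{-\eta},e^\eta]$, where $f_\alpha''\le e^{\alpha\eta}$. By \eqref{eq:f},
\[
D_\alpha(P\|Q)\le\alpha\,\E_Q[f_\alpha(p/q)]\le\frac\alpha2e^{(\alpha+3)\eta}\eta^2e^{-\eta|d|}\le\frac{e^{-\eta|d|}}{64\alpha}=:u .
\]
So $u$ is an $\eta$-smooth local bound. Theorem~\ref{thm:poisson} with $\gamma=1/4$ gives a reported bound with mean $4u$. The Poisson mean is $16\lambda u\le1/4$, so the median is $0$.

(b) Let $B=\alpha/(400n^2)$, so that $\lambda B\le1$. The odometer aborted at $B$ is $(\alpha,B)$-RDP. We claim that its total variation distance on neighbours is at most $2\sqrt{B/\alpha}$. For $\alpha<2$, this follows from Pinsker's inequality, since the Kullback--Leibler divergence is at most $D_\alpha$. For $\alpha\ge2$, we have $f_\alpha(t)\ge(t-1)_+^2/2$, so \eqref{eq:f} gives
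\[
\big(\E_Q[(p/q-1)_+]\big)^2\le\frac{2(e^{\lambda B}-1)}{\alpha\lambda}\le\frac{4B}\alpha .
\]
The two unanimous datasets are $2n$ steps apart, so their total variation distance is at most $4n\sqrt{B/\alpha}=0.2$.

The event that $R\le B$ and the output is $+1$ has probability at most $0.1$ on the negative dataset. It therefore has probability at most $0.3$ on the positive dataset, where the output is $+1$ with probability at least $0.9$. Hence $\Pr(R>B)\ge0.6$ there. The negative dataset is symmetric.
\end{proof}

\subsection{Privacy Filters without Caps}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
(a) We may assume $\eps<B$. For $0\le\eta<b$, we have $(e^b-e^\eta)(e^b-e^{-\eta})\le(e^b-1)^2$, so
\[
a_b(\eta)\ge\frac{e^b-e^\eta}{e^b-1}=\frac{1-e^{-(b-\eta)}}{1-e^{-b}} .
\]
The product over the steps telescopes to $(1-e^{-(B-\eps)})/(1-e^{-B})=(e^B-e^\eps)/(e^B-1)$.

For the remaining parts, we condition on the analyst's coins, so that the analyst is deterministic. Fix $X\sim X'$. Given a history with remaining budget $b$, let $h_P$ and $h_Q$ be the probabilities that the next step ends in $\bot$. The rule \eqref{eq:accept} satisfies $1-a_b(\eps)e^{-\eps}\le e^b(1-a_b(\eps))$ for every $\eps$. Lemma~\ref{lem:key} therefore gives
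\begin{equation}\label{eq:halt}
h_P\le e^bh_Q+\delta_t\quad\text{in (b)},\qquad h_P\le\frac\alpha\lambda e^bh_Q\quad\text{in (c)}.
\end{equation}

(b) We prove the following by induction on the number of remaining steps. If the remaining budget is $b$ and the remaining $\delta_t$ sum to at most $\Delta$ on every run, then every event $A$ on the rest of the view satisfies $\Pr_X(A)\le e^b\Pr_{X'}(A)+2\Delta$. This is trivial when no steps remain.

For a released output $o=(y,\eps)$ of the next step, let $A_o$ be the section of $A$ at $o$. The induction hypothesis gives
\[
\Pr\nolimits_X(A_o\mid o)\le\min\big(1,e^{b-\eps}\Pr\nolimits_{X'}(A_o\mid o)\big)+2(\Delta-\delta_t).
\]
Apply \eqref{eq:test} with $\phi$ equal to $a_b(\eps)$ times this minimum. This yields
\[
\E_P\big[a_b\Pr\nolimits_X(A_o\mid o)\big]\le e^b\,\E_Q\big[a_b\Pr\nolimits_{X'}(A_o\mid o)\big]+2\Delta-\delta_t .
\]
Adding \eqref{eq:halt} when $A$ contains an immediate refusal completes the induction.

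(c) Consider the unfiltered interaction on $X$. On histories that the filter can never release, let the analyst continue with constant mechanisms. Let $L_t$ be the log-likelihood ratio of the first $t$ outputs, and define
\[
W_t=\exp\Big(\lambda L_t-\lambda\sum_{i\le t}\eps_i\Big),
\]
with $W_t=0$ once some bound is infinite. By \eqref{eq:def}, $W_t$ is a non-negative supermartingale with $W_0=1$, as in the composition proofs of \citet{fz} and \citet{raisa}.

Let $T\in\{0,\dots,K\}$ be the number of released outputs. The release probabilities cancel from the likelihood ratio, so the privacy loss of the view is
\begin{equation}\label{eq:view}
L=L_T+\I_{T<K}\ln(h_P/h_Q).
\end{equation}
The remaining budget is $b=B-\sum_{i\le T}\eps_i\ge0$. By \eqref{eq:halt},
\[
e^{\lambda L}\le\begin{cases}e^{\lambda B}W_K&T=K,\\ e^{\lambda B}(\alpha/\lambda)^\lambda W_T&T<K.\end{cases}
\]
Since $(\alpha/\lambda)^\lambda\le e$ and $\E[W_t]\le1$ for every $t$, summing over the values of $T$ gives $\E[e^{\lambda L}]\le e^{\lambda B}(1+eK)$. This is the RDP guarantee.

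Ville's inequality states that $\Pr(\max_tW_t\ge x)\le1/x$ for $x>0$. It gives $\Pr(L>B+x)\le(\alpha/\lambda)^\lambda e^{-\lambda x}$. Put $\eps'=B+\ln(1/\delta)/\lambda$. The largest value of $\Pr_X(A)-e^{\eps'}\Pr_{X'}(A)$ over all events is
\[
\E[(1-e^{\eps'-L})_+]=\int_0^\infty e^{-x}\Pr(L>\eps'+x)\,\mathrm dx\le\frac{(1+1/\lambda)^\lambda}{1+\lambda}\,\delta .
\]
The fraction equals $1$ at $\lambda=1$. The derivative of its logarithm is $\ln(1+1/\lambda)-2/(1+\lambda)\le1/\lambda-2/(1+\lambda)$, which is non-positive for $\lambda\ge1$. So the fraction is at most $1$ for $\alpha\ge2$.

(d) The release probability is $\prod_t(1-\gamma\eps_t/B)\ge1-\gamma$. The modified rule satisfies the assumption of Corollary~\ref{cor:ratio} with $s=B/\gamma$, so $\ln(h_P/h_Q)\le2\sqrt{B/\gamma}$.

Take $\lambda=\sqrt{\ln(1/\delta)/B}$, and define $W_t$ as in (c) with the bounds $\alpha\eps_i$. The released bounds sum to at most $B$. By Ville's inequality, with probability at least $1-\delta$,
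\[
L_T\le\alpha B+\frac{\ln(1/\delta)}\lambda=B+2\sqrt{B\ln(1/\delta)} .
\]
By \eqref{eq:view}, the privacy loss exceeds the claimed bound with probability at most $\delta$, which implies the stated guarantee.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
For a sequence $v$ of outputs, let $\sigma(v)$ be the probability that the filter releases all of $v$ when the mechanisms produce $v$. This does not depend on the dataset.

(a) Let $\eta=\eps/K$ and $N=\lceil1+e^\eta\rceil$. The datasets are the empty set and the singletons $\{v\}$, where $v$ is a word of length less than $K$ over $\{1,\dots,N\}$. Each singleton is a neighbour of the empty set.

On the empty set, every step outputs a uniform letter. On $\{v\}$, where $v$ has length $j$, the steps act independently as follows.
\begin{itemize}
\item Step $t\le j$ outputs $v_t$ with probability $e^\eta/N$, and otherwise a uniform letter different from $v_t$.
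\item Step $j+1$ outputs \textsf{alarm} with probability $1-e^{-\eta}$, and otherwise a uniform letter.
\item Later steps output uniform letters.
\end{itemize}
Letters have bound $\eta$, and \textsf{alarm} has bound $\infty$. The choice of $N$ ensures that $(N-e^\eta)/(N-1)\ge e^{-\eta}$, so every step is pure ex-post private.

A $B$-DP filter never releases \textsf{alarm}, because it is impossible on the empty set. Take a word $v$ of length $j<K$ with $\sigma(v)>0$. Let $a$ be the conditional probability that the filter, having released $v$, also releases a uniformly random next letter. The view $(v,\bot)$ has probability
\[
N^{-j}\sigma(v)(1-a)\ \text{ on }\emptyset,\qquad e^{j\eta}N^{-j}\sigma(v)(1-ae^{-\eta})\ \text{ on }\{v\}.
\]
With $b=B-j\eta$, privacy requires $1-ae^{-\eta}\le e^b(1-a)$. This means
\[
a\le a_b(\eta)=e^\eta\,\frac{e^b-1}{e^{b+\eta}-1}.
\]
The bound holds after every history, so the probability of releasing all $K$ outputs on the empty set is at most
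\[
\prod_{j=0}^{K-1}a_{B-j\eta}(\eta)=e^\eps\,\frac{e^{B-\eps+\eta}-1}{e^{B+\eta}-1}=\frac{e^{B+\eta}-e^\eps}{e^{B+\eta}-1}.
\]
This product is exactly the release probability of Algorithm~\ref{alg:filter}.

(b) Take two neighbouring datasets and $\kappa\in(0,1)$. Each step independently outputs \textsf{alarm} with bound $\infty$ with probability $\kappa$. Otherwise it reports the bound $0$ and outputs a symmetric randomised response indicating the dataset. By continuity, we can choose the bias so that the Rényi moment of the randomised response is $1/(1-\kappa)$. Then \eqref{eq:def} holds with equality in both directions.

Let $V_j$ be the set of sequences of $j$ responses without an alarm, and let $p(v)$ and $q(v)$ be their probabilities. By independence, $\sum_{v\in V_j}p(v)^\alpha q(v)^{-\lambda}=1$.

For $v\in V_j$ with $j<K$, let $A_v$ be the event that the view starts with $v$ and continues with $\bot$ or \textsf{alarm}. For $v\in V_K$, let $A_v$ be the event that the view is $v$. These events are disjoint, and
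\[
\Pr\nolimits_X(A_v)\ge\kappa\,\sigma(v)p(v),\qquad\Pr\nolimits_{X'}(A_v)\le\sigma(v)q(v).
\]
The empty sequence has $\sigma(v)=1$, and all the others have $\sigma(v)\ge\sigma$. By \eqref{eq:dpi},
\[
e^{\lambda B'}\ge\kappa^\alpha\sum_{j=0}^K\sum_{v\in V_j}\sigma(v)\,p(v)^\alpha q(v)^{-\lambda}\ge\kappa^\alpha(1+\sigma K).
\]
Letting $\kappa\to1$ proves the claim.
\end{proof}

\end{document}
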